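# FINITE-PASS, TIME-UNIFORM ACCURACY OF ROLLING DIFFUSION DATA ASSIMILATION FOR MIXING AND DETERMINISTIC CHAOTIC DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rolling diffusion data assimilation (RDA) estimates a hidden state by applying $K$ re-noising and denoising passes to a window with $H$ editable past frames. Its existing guarantee requires $K\to\infty$, a finite horizon, exact denoising and strongly mixing stochastic dynamics. We prove that, after a transient, the filtering error is at most $C(\rho^H+\gamma^K+\eta)$, where $\eta$ is the error of one denoising pass. The constants are independent of time and of the history length, and $\gamma<1$ at every positive noise level. The bound holds in total variation for strongly mixing models with regular single-frame laws, and in Wasserstein distance for deterministic uniformly hyperbolic dynamics. Thus $O(\log(1/\delta))$ passes and history frames give accuracy $\delta$, and we show that both orders are optimal. The main step is a spectral gap for the window chain that does not deteriorate as the history grows.

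## 1 INTRODUCTION

A filter tracks a partially observed system by approximating the law $\pi_n$ of its current state given all observations so far. Since observations keep arriving, it has to stay accurate indefinitely with a fixed amount of work per step.

Anonymous (2026) proposed RDA for this task. For strongly mixing Markov dynamics, exact denoising and a record of length $N$, their main theorem states that the committed sample satisfies

$$\lim_{K\to\infty}\big\|\mathrm{Law}(\widehat x_n^{[K]})-\pi_n\big\|_{\rm TV}\le 2\rho_N^H. \tag{1}$$

As their Appendix D.6 explains, this gives no rate in $K$, does not quantify the warm start, and excludes deterministic dynamics and approximate denoisers. The number of passes needed could therefore grow with both $N$ and $H$. Indeed, a minorization argument for the whole window only gives a spectral gap exponentially small in $H$.

We replace (1) by a **finite-pass bound that is uniform in time and history length** (Theorem 1). It allows approximate denoisers and covers **deterministic hyperbolic dynamics**, for which strong mixing fails. We also prove **lower bounds** (Theorem 2). In particular, a single pass can remain biased however long the history is.

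## 2 PRELIMINARIES

### 2.1 Data assimilation

The states $x_i$ lie in a Borel set $\mathsf X\subseteq\mathbb R^d$. Given the trajectory, the observations are independent, with positive bounded likelihoods $\ell_i(x)=p(y_i\mid x_i=x)$. Unless stated otherwise, the record $(y_i)$ is fixed and may be infinite. We write

$$\pi_n=p(x_n\in\cdot\mid y_{1:n}),\qquad \pi_n^H=p(x_n\in\cdot\mid y_{n-H:n}),\qquad b_i=\sup_{\mathsf X}\log\ell_i-\inf_{\mathsf X}\log\ell_i .$$

Total variation takes values in $[0,2]$, and $\mathcal W_1$ is the Euclidean Wasserstein distance. The letter $\xi$ denotes independent standard Gaussian vectors.

### 2.2 Rolling diffusion with editable history

Fix $H,W\ge1$ and noise levels $0<s_0<\dots<s_W$. In the notation of Anonymous (2026), $s_w=\sigma_w(1)$. Put

$$\sigma=s_0,\qquad q=\max_{1\le w\le W}s_{w-1}^2/s_w^2<1 .$$

For $n>H$, the denoised window is indexed by $J=\{n-H,\dots,n+W\}$:

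$$U_n=\big(x_{n-H},\dots,x_n,\ x_{n+1}+s_0\xi_1,\ \dots,\ x_{n+W}+s_{W-1}\xi_W\big).$$

Re-noising produces $Z_n$ by adding independent $\mathcal N(0,v_iI)$ noise to frame $i$. Here $v_i=\sigma^2$ for $i\le n$, and $v_{n+w}=s_w^2-s_{w-1}^2$. Let $P_n$ be the joint law of the trajectory and these noises given $y_{n-H:n}$. Under $P_n$, let $\Pi_n$ and $\bar\Pi_n$ be the laws of $U_n$ and $Z_n$. Exact denoising is the Bayes kernel

$$\mathcal D_n(z,du)\propto\exp\Big(-\sum_{i\in J}\frac{|z_i-u_i|^2}{2v_i}\Big)\Pi_n(du).$$

**Assimilation method.** RDA starts at a time $n_0>H$ from a noisy window with an arbitrary law $\mu$. At time $n$ it denoises $K$ times, re-noising between passes, and commits the current frame $\widehat x_n^{[K]}$. The roll-out kernel $\mathcal B$ then drops the oldest frame, adds $\mathcal N(0,\sigma^2I)$ noise to the other clean frames, and appends a fresh $\mathcal N(0,s_W^2I)$ frame.

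**Approximate denoising.** Let $\chi(\lambda\|\lambda')=\|d\lambda/d\lambda'-1\|_{L^2(\lambda')}$, with value $\infty$ unless $\lambda\ll\lambda'$. The algorithm may use any kernels $\widetilde{\mathcal D}_n$ such that

$$\chi\big(\widetilde{\mathcal D}_n(z,\cdot)\,\|\,\mathcal D_n(z,\cdot)\big)\le\eta\quad\text{for all }n,z. \tag{2}$$

The procedure analysed in (1) has $\eta=0$.

## 3 MAIN RESULTS

### 3.1 State dynamics

**Assumption 1 (Strong mixing).** *The states form a Markov chain with kernels $Q_i(u,dv)=\psi_i(u,v)\nu_i(dv)$, where each $\nu_i$ is a finite measure and $0<\varepsilon\le\psi_i\le1$.*

For positive likelihoods, this is the mixing condition behind (1) with a common ratio $\varepsilon$ at all steps. To see this, divide that condition by $\ell_i$.

Strong mixing alone gives no rate in $K$ (Theorem 2(ii)), because a single frame may already be hard to resample. We measure this by

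$$G(\kappa)=\inf_f\frac{\mathbb E\,\mathrm{Var}(f(X)\mid X+\sigma\xi)}{\mathrm{Var}f(X)},$$

where $X$ has law proportional to $\kappa$. For a point mass we set $G=1$.

**Assumption 2 (Single-frame regularity).** *We have $\inf_iG(\nu_i)>0$ and $b:=\sup_ib_i<\infty$. For some $M$, $Q_i(u,\{|x|\le M\})\ge1/2$ for all $i,u$.*

If $\mathsf X$ is bounded, only $b<\infty$ needs checking, by (6) below. This holds for Gaussian noise with a bounded observation operator and a bounded record. Unbounded states are also allowed, since $G(\kappa)\ge\sigma^2/(\sigma^2+C_P)$ when $\kappa$ has Poincaré constant $C_P$ (Chen et al., 2022).

**Assumption 3 (Hyperbolic dynamics).** *We have $x_i=\Xi((\omega_{i+k})_{k\in\mathbb Z})$. The sequence $\omega$ follows the equilibrium state of a Hölder potential on a topologically mixing subshift of finite type, and $\Xi$ is Hölder with image $\mathsf X$. The functions $\log\ell_i$ have a common Lipschitz constant on $\mathsf X$.*

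By Markov partitions, this includes $x_{i+1}=F(x_i)$ on any mixing basic set of a $C^2$ Axiom A diffeomorphism, started from a Hölder equilibrium state (Bowen, 1975, Chapters 3–4). In particular it includes mixing hyperbolic attractors with their SRB measures. For a Lipschitz observation operator, the likelihood condition holds for every record under Laplace or Student noise, and for bounded records under Gaussian noise.

### 3.2 Filtering with finitely many passes

**Theorem 1.** *Under Assumptions 1 and 2, let $\mathrm{dist}$ be total variation. Under Assumption 3, let it be $\mathcal W_1$. There are $C<\infty$ and $\rho,\gamma\in(0,1)$ such that, for all $H,W,K\ge1$, all $n\ge n_0$ and every initial law,*

$$\mathrm{dist}\big(\mathrm{Law}(\widehat x_n^{[K]}),\pi_n\big)\le C\big(\rho^H+\gamma^K+\eta+\tau_{n,K}\big). \tag{3}$$

*The constants depend only on the model, the bounds in the assumptions, $\sigma$ and $q$. The transient $\tau_{n,K}$, given in (10), tends to zero when either $n$ or $K$ tends to infinity.*

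*Proof.* Combine Theorem 4 and Lemma 4 in Appendix A. Under Assumption 3, also use $\mathcal W_1\le\frac12\mathrm{diam}(\mathsf X)\|\cdot\|_{\rm TV}$. □

Under Assumptions 1 and 2 the history term is $2(1-\varepsilon)^H$, so taking $\eta=0$ and $K\to\infty$ recovers (1). Corollary 1 gives a time-uniform bound in mean for Gaussian observations, whose records are unbounded.

**Theorem 2.** *Fix a noise schedule and let $\eta=0$.*

*(i) There are a four-state model and a record satisfying Assumptions 1 and 2, and constants $c,\lambda>0$, such that the total variation error is at least $c\lambda^K$ for all $H$, $K$ and $n>n_0+W$. In this model, if the limit superior of the error over $n$ is at most $\delta$, then both $H$ and $K$ are $\Omega(\log(1/\delta))$ as $\delta\to0$.*

*(ii) For any sequence $\delta_K\to0$, there is a model satisfying Assumption 1 whose error is at least $\delta_K$ for infinitely many $K$, for all $H$ and $n>n_0+W$.*

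*(iii) Under Assumption 3, $\mathcal W_1$ cannot be replaced by total variation in (3).*

*Proof.* The three parts are proved in Sections 5.1–5.3. □

## 4 RELATED WORKS

The closest result is (1). Morzfeld & Hodyss (2026) study diffusion models conditioned on observation windows for linear systems. Li et al. (2026) propagate the one-step errors of a flow-based filter through a stable filtering recursion. Other samplers have guarantees that scale well with time for mixing hidden Markov models, including decayed MCMC (Marthi et al., 2002) and conditional particle filters (Karjalainen et al., 2024). Exponential forgetting of the exact filter is known under strong mixing (Cappé et al., 2005) and for hyperbolic attractors (Oljača et al., 2021), so we claim no novelty for the term $\rho^H$.

The re-noise–denoise chain is the proximal sampler of Lee et al. (2021). Chen et al. (2022) bound its gap through a Poincaré constant, which is infinite for finite state spaces and horseshoes. Chen et al. (2026) study the gap through maximal correlation. Oberdörster (2026) treats general targets when the noise is sufficiently large, while Kang et al. (2026) find that short forward–backward steps can lose ergodicity on synthetic languages. Our Theorem 3 holds at any fixed noise level, uniformly in $H$. We know of no earlier bound of this kind for deterministic dynamics.

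Several tools are borrowed:

- Lemma 1 adapts the variance-conservation argument of spectral independence and localization (Anari et al., 2020; Chen & Eldan, 2022).
- The even–odd reduction follows the idea of block factorization (Caputo & Parisi, 2021; Blanca et al., 2022). Inside blocks we use canonical paths (Jerrum & Sinclair, 1989).
- Lemma 3 combines the bonds of Edwards & Sokal (1988) with the two-copy exchange of van den Berg (1993).
- Writing a kernel as a mixture of finite-range kernels goes back to Kalikow (1990).

## 5 EXAMPLES

Throughout this section, $\tanh h=1/2$.

### 5.1 A four-state model

Let $x_i=(\alpha_i,\beta_i)\in\{\pm1\}^2$. The $\alpha_i$ are independent and uniform. The process $\beta$ is an independent stationary chain with $\mathbb E[\beta_i\mid\beta_{i-1}]=\beta_{i-1}/2$. Observe $x_i$ in standard Gaussian noise and take the record $y_i=(h,h)$.

**Number of passes.** Under RDA, the $\alpha$-coordinate of frame $n$ evolves autonomously. It enters as centred Gaussian noise, and all its updates before time $n$ commute with a change of sign. Its incoming value $z$ at time $n$ is therefore symmetric.

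The last denoising at time $n-1$ makes the law of $z$ a mixture of Gaussians with variance $\sigma^2(1-s_0^2/s_1^2)\ge\sigma^2(1-q)$. Bounding its density gives $\mathbb P(|z|\ge\sigma\sqrt{1-q})\ge1/5$.

The filtering mean of $\alpha_n$ is $1/2$, whereas the first pass has mean $\mathbb E\tanh(h+z/\sigma^2)$. With $t=\tanh(z/\sigma^2)$, symmetry gives

$$\frac12-\mathbb E\tanh(h+z/\sigma^2)=\mathbb E\frac{3t^2/8}{1-t^2/4}\ge\frac3{40}\tanh^2\frac{\sqrt{1-q}}{\sigma}.$$

Each further pass is a step of a two-state chain with stationary mean $1/2$. It multiplies the bias by

$$\lambda=\tfrac12\mathbb E\Big[\tanh\Big(h+\frac{1+\sigma\xi}{\sigma^2}\Big)-\tanh\Big(h+\frac{-1+\sigma\xi}{\sigma^2}\Big)\Big]\in(0,1).$$

This proves the lower bound $c\lambda^K$.

**History length.** The filtering mean of $\beta$ is updated by $T(m)=(2+2m)/(4+m)$. This map sends $[0,1]$ into $[1/2,1]$ and has $T'\ge6/25$ there. Hence, for $n\ge H+2$,

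$$\|\pi_n-\pi_n^H\|_{\rm TV}\ge T^n(0)-T^{H+1}(0)\ge\tfrac12(6/25)^{H+1}.$$

Suppose the limit superior of the error is at most $\delta$. Then $c\lambda^K\le\delta$, so $\gamma^K=O(\delta^a)$ for some $a>0$. Theorem 4 now gives $(6/25)^H=O(\delta+\delta^a)$, which proves (i).

### 5.2 Widely separated modes

Take constant likelihoods and independent states with law $\sum_{j\ge1}2^{-j}\delta_{a_j}$, where $0=a_1<a_2<\cdots$. Choose increasing integers $K_j$ with $\delta_{K_j}\le2^{-j}$.

A frame is denoised $(W+1)K$ times between its entry and its commitment. Each denoising can be realized by first drawing an atom from its posterior. Until an index at least $j$ is drawn, the frame evolves as it would under the prior restricted to $a_1,\dots,a_{j-1}$.

As $a_j\to\infty$, the posterior mass of the indices at least $j$ tends to zero. The convergence is locally uniform in the noisy input and uniform in the later atoms. We can thus choose $a_j$ inductively, for $j\ge2$, so that $K_j$ passes commit $a_j$ with probability at most $2^{-j-1}$. The error is then at least $2^{-j}$, which proves (ii).

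### 5.3 A horseshoe

Let the $\omega_i$ be independent uniform signs, and let

$$\Xi(\omega)=\Big(\sum_{k\ge0}3^{-k}\omega_k,\ \sum_{k\ge1}3^{-k}\omega_{-k}\Big).$$

This map is injective, so the dynamics are deterministic and invertible. The first coordinate of $x_i$ has sign $\omega_i$ and modulus at least $1/2$. Observe this sign in standard Gaussian noise, with record $y_i=h$. Then Assumption 3 holds.

The symbols $\omega_1,\dots,\omega_{n-H-1}$ are functions of $x_n$. They are independent with mean $1/2$ under $\pi_n$, and independent with mean $0$ under $\pi_n^H$. Hence $\|\pi_n-\pi_n^H\|_{\rm TV}\to2$ as $n\to\infty$, for every $H$. Together with Theorem 4 for large $K$, this proves (iii).

## 6 CONCLUSION

Logarithmically many passes and history frames keep RDA accurate at all late times, for both mixing stochastic and hyperbolic deterministic dynamics. Neither order can be improved.

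Three limitations remain. First, Lorenz–63 is not uniformly hyperbolic, and we do not cover it or SQG. Second, for deterministic dynamics with Gaussian observations, our constants depend on $\sup_i|y_i|$. Third, condition (2) concerns the whole window, and we have not verified it for DPS or MMPS guidance.

## A FILTERING ANALYSIS

The argument has three stages. Revealing random intervals of a weakly dependent sequence leaves a fixed fraction of every variance (Lemma 1). This gives a spectral gap independent of $H$ (Theorem 3). One roll-out then costs only a constant factor in $\chi$, which finitely many passes absorb (Theorem 4).

### A.1 Maximal correlation and Markov operators

Let $\mathrm{corr}(X;Y)$ be the norm of $f(X)\mapsto\mathbb E[f(X)\mid Y]$ on centred $L^2$ functions. It is symmetric in $X$ and $Y$. Define

$$\mathrm{Gap}(X;Y)=1-\mathrm{corr}(X;Y)^2=\inf_f\frac{\mathbb E\,\mathrm{Var}(f(X)\mid Y)}{\mathrm{Var}f(X)}.$$

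The spectral gap of one re-noise–denoise cycle is $\Gamma_n=\mathrm{Gap}(U_n;Z_n)$ under $P_n$. We use the following standard facts.

**Contraction.** Markov kernels do not increase $\chi$, and $\|\lambda-\lambda'\|_{\rm TV}\le\chi(\lambda\|\lambda')$. The kernel $\mathcal D_n$ acts on densities by conditional expectation, so

$$\chi(\lambda\mathcal D_n\|\Pi_n)\le\sqrt{1-\Gamma_n}\,\chi(\lambda\|\bar\Pi_n). \tag{4}$$

**Tensorization.** For independent pairs $(X_i,Y_i)$, the maximal correlation of the two vectors is $\max_i\mathrm{corr}(X_i;Y_i)$ (Witsenhausen, 1975). For a jointly Gaussian scalar pair, it is the modulus of the ordinary correlation.

**Projections.** Finitely many orthogonal projections satisfy

$$\Big\|\sum_iE_i\Big\|\le\max_i\sum_j\|E_iE_j\|. \tag{5}$$

Indeed, the left side equals the norm of the block matrix $(E_iE_j)$, and Schur's test applies.

**Dobrushin coefficients.** The Dobrushin coefficient of a kernel is half the largest total variation distance between two of its rows. If the two conditional kernels of $(X,Y)$ have coefficients $d_1,d_2$, then $\mathrm{corr}(X;Y)^2\le d_1d_2$. This follows from the spectral theorem, since their self-adjoint composition shrinks the oscillation of bounded functions by $d_1d_2$. In particular, if $\kappa$ is supported on a set of diameter $\Delta$, then

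$$G(\kappa)\ge\mathbb P\big(|\mathcal N(0,1)|>\Delta/(2\sigma)\big). \tag{6}$$

**Bounded perturbations.** If $\kappa'\propto h\kappa$ with $a\le h\le1$, then $aG(\kappa)\le G(\kappa')\le G(\kappa)/a$. This holds because the numerator and denominator defining $G$ are both infima of integrals of squares.

### A.2 Revealing random intervals

Let $\omega=(\omega_i)_{i\in\mathbb Z}$ have standard Borel coordinates. We say it has *pinned correlations at most $\varrho$* if the following holds for every finite set $S$. Almost surely, under the law given $\omega_S$, we have $\mathrm{corr}(\omega_I;\omega_{I'})\le\varrho(k)$ for all finite intervals $I,I'$ at distance $k\ge1$.

**Lemma 1 (Random revelation).** *Suppose $\omega$ has pinned correlations at most $\varrho$, with $\bar\varrho=\sum_{k\ge1}\varrho(k)<\infty$. Let $\lambda_r\ge0$ satisfy*

$$\Lambda:=\sum_{r\ge0}\lambda_r(4r+1+2\bar\varrho)<\infty .$$

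*For $i$ in a finite set, let $R_i\in\{-1,0,1,\dots\}$ be independent of each other and of $\omega$, with $\mathbb P(R_i\le r)=\exp(-\sum_{r'>r}\lambda_{r'})$. Given $(\omega,R)$, draw the $V_i$ independently, each from a law depending only on $i$, $R_i$ and $\omega_{[i-R_i,i+R_i]}$. (This interval is empty if $R_i=-1$.) Then $\mathrm{Gap}(\omega;V)\ge e^{-\Lambda}$.*

*Proof.* Give each interval $I_{i,r}=[i-r,i+r]$ an independent Poisson clock of rate $\lambda_r$. Let $S_t$ be the union of the intervals that have rung by time $t$. Realize $R_i$ as the largest radius that has rung at $i$ by time $1$, or $-1$ if none has.

Fix $f\in L^2$ and put $v(S)=\mathbb E\,\mathrm{Var}(f\mid\omega_S)$. Given $R$ and $\omega_{S_1}$, the vector $V$ is independent of $\omega$. Hence $\mathbb E\,\mathrm{Var}(f\mid V)\ge\mathbb Ev(S_1)$.

Under the law given $\omega_S$, let $E_{i,r}$ project onto the centred functions of $\omega_{I_{i,r}}$. Then

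$$v(S)-v(S\cup I_{i,r})=\mathbb E\|E_{i,r}f\|^2 .$$

An interval of radius $r$ meets at most $4r+1$ intervals of that radius, and at most two lie at each distance $k\ge1$ from it. So (5) gives $\|\sum_iE_{i,r}\|\le4r+1+2\bar\varrho$. The total jump rate is finite, and therefore

$$-\frac d{dt}\mathbb Ev(S_t)=\mathbb E\sum_{i,r}\lambda_r\big(v(S_t)-v(S_t\cup I_{i,r})\big)\le\Lambda\,\mathbb Ev(S_t).$$

Integrating from $v(\emptyset)=\mathrm{Var}f$ proves the lemma. □

### A.3 Dependence in the window posterior

Under Assumption 1, let $\kappa_i$ be the probability measure proportional to $\ell_i\nu_i$ for $i\le n$, and to $\nu_i$ for $i>n$. The law of $x_J$ under $P_n$ is proportional to

$$\psi_*(x_{n-H})\prod_{i=n-H+1}^{n+W}\psi_i(x_{i-1},x_i)\prod_{i\in J}\kappa_i(dx_i), \tag{7}$$

where $\psi_*=\int\psi_{n-H}(u,\cdot)\,p(x_{n-H-1}\in du)$ takes values in $[\varepsilon,1]$. Each frame occurs in at most two $\psi$-factors. Its conditional law given the other frames, and hence also its marginal law, is therefore

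$$\text{proportional to }h\kappa_i\text{ for some }h\text{ with }\varepsilon^2\le h\le1. \tag{8}$$

**Lemma 2 (Mixing dynamics).** *After any frames are pinned, (7) is a Markov chain whose forward and backward kernels have Dobrushin coefficients at most $1-\varepsilon$. Its pinned correlations are at most $(1-\varepsilon)^k$.*

*Proof.* Pinning replaces some $\kappa_i$ by point masses. Each forward kernel is proportional to $\psi_i(u,v)\zeta_i(dv)$ for a probability measure $\zeta_i$ independent of $u$, so it dominates $\varepsilon\zeta_i$. The backward kernels have the same form. Adjacent frames thus have maximal correlation at most $1-\varepsilon$. These bounds multiply along a Markov chain. □

Under Assumption 3, let $P^Y$ be the law of $\omega$ given the observations at a finite set $Y$ of times.

**Lemma 3 (Hyperbolic dynamics).** *There are $C,c>0$, independent of $Y$ and $Y'$, with the following properties.*

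*(a) $P^Y$ has pinned correlations at most $Ce^{-ck}$.*

*(b) Let $i<j$, and suppose $Y$ and $Y'$ agree on $(i,\infty)$. If $f$ depends on finitely many symbols, all at sites $\ge j$, then $|P^Yf-P^{Y'}f|\le Ce^{-c(j-i)}\operatorname{osc}f$.*

*Proof.* **Finite volume.** Take successive differences of the infima of a Hölder function over cylinders on $[-r,r]$. This writes it as a constant plus a sum of nonnegative functions of $\omega_{[-r,r]}$, which are exponentially small in $r$.

Apply this to the potential. On a mixing subshift, the resulting interaction has a unique Gibbs state. That state is the equilibrium state and is the weak limit of the finite-volume ensembles (Ruelle, 2004, Chapters 1, 4 and 5). Expand each $\log\ell_k(x_k)$, $k\in Y$, around site $k$ in the same way. Then $P^Y$ is the weak limit, as $N\to\infty$, of the laws on admissible words on $[-N,N]$ with weights

$$\prod_{I=[k-r,k+r]\subseteq[-N,N]}e^{\Phi_I(\omega_I)},\qquad0\le\Phi_I\le B\theta^r .$$

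The constants $B$ and $\theta<1$ do not depend on $Y$. Both claims involve only finitely many cylinder probabilities at a time, so it suffices to prove them for these laws, uniformly in large $N$.

**Bonds and cuts.** Draw $\omega,\omega'$ independently from two such laws with the same pinned symbols. In each copy, given its symbols, open each interval $I$ independently with probability $1-e^{-\Phi_I}$. The joint weight of an admissible word and its bonds is $\prod_{I\text{ open}}(e^{\Phi_I}-1)$.

Call $k\in(i,j)$ a *cut* if $\omega_k=\omega'_k$ and no open interval of either copy contains $k$. We claim that

$$\mathbb P\big(\text{no cut}\mid\omega,\omega'\text{ outside }(i,j)\big)\le Ce^{-c(j-i)}. \tag{9}$$

First we count sites of agreement. Choose $m$ so that the $m$-th power of the transition matrix is positive. Place $n_*=\lfloor(j-i-1)/(2m-1)\rfloor$ disjoint blocks of length $2m-1$ in $(i,j)$. A block containing a pinned site always contains an agreement.

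In any other block, given all symbols outside it, every symbol is possible at the middle site. The number of admissible fillings is bounded, and their weights differ by a factor of at most $\exp(B\sum_r(2m-1+2r)\theta^r)$. The copies therefore agree at the middle site with conditional probability at least a constant $p>0$. Under the conditioning in (9), the number of agreements stochastically dominates $\mathrm{Bin}(n_*,p)$.

Next we bound the chance that all agreements are covered. Given the symbols, the open intervals are dominated by an independent family on $\mathbb Z$ in which each interval of radius $r$ is open with probability $1-e^{-2B\theta^r}$. In this family, a given site is uncovered with positive probability. Let $p_l$ be the probability that it is covered and that the open intervals containing it extend exactly $l$ sites to its right. Then $\sum_lp_l<1$ and $p_l$ decays exponentially. We can thus choose $s>0$ with $\sum_lp_le^{s(l+1)}\le1$.

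Let $u_a$ be the supremum, over sets of at least $a$ sites, of the probability that all are covered, with $u_a=1$ for $a\le0$. Condition on the intervals containing the leftmost site. The sites beyond their reach must be covered by other, independent intervals, so

$$u_a\le\sum_lp_l\,u_{a-l-1}.$$

Induction gives $u_a\le e^{-sa}$. The probability in (9) is therefore at most $(1-p+pe^{-s})^{n_*}$, as claimed.

**Exchange.** Suppose the two interactions agree on intervals centred in $(i,\infty)$. When a cut exists, exchange the symbols and bonds of the two copies to the right of the leftmost cut. This preserves admissibility, the pins, the set of cuts and the product of the weights. It is thus a measure-preserving involution of the event that a cut exists.

For (a), take equal laws. Let $f$ depend on sites $\le i$ and $g$ on sites $\ge j$, and use primes for their values in the second copy. The involution changes the sign of $(f-f')(g-g')$. By (9) and Cauchy–Schwarz,

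$$2|\mathrm{Cov}(f,g)|=\big|\mathbb E[(f-f')(g-g');\text{ no cut}]\big|\le2Ce^{-c(j-i)}\sqrt{\mathrm{Var}f\,\mathrm{Var}g}.$$

For (b), use the laws for $Y$ and $Y'$. The involution gives $\mathbb E[f-f']=\mathbb E[f-f';\text{ no cut}]$, and (9) finishes the proof. □

### A.4 Fixed-window convergence

**Theorem 3 (Spectral gap independent of the history length).** *Let $H,W\ge1$, $n>H$ and $\sigma>0$.*

*(i) Under Assumption 1 alone, with an absolute constant $c>0$,*

$$c\,\varepsilon^{11}(1-q)\min_{i\in J}G(\kappa_i)\le\Gamma_n\le\varepsilon^{-2}\min_{n-H\le i\le n}G(\kappa_i).$$

*(ii) Under Assumption 3, with $C$ depending only on the model and the Lipschitz bound,*

$$\Gamma_n\ge\tfrac15(1-q)\exp\big(-C(\sigma^{-1}+\sigma^{-2})\big).$$

The exponent $\sigma^{-2}$ in (ii) is sharp. In Section 5.3, estimating $\omega_n$ by the sign of the corresponding noisy coordinate gives $\Gamma_n\le3e^{-1/(8\sigma^2)}$.

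*Proof.* Work under $P_n$. Put $V_i=x_i+\sigma\xi_i$ for $i\in J$, and let $\Gamma_*=\mathrm{Gap}(x_J;V)$.

**Step 1: removing the noise in the future frames.** We show that $\Gamma_n\ge(1-q)\Gamma_*/5$.

Take a centred $f(U_n)$ and write $f=f_0+f_1$ with $f_0=\mathbb E[f\mid x_J]$. Let $\mathcal E=\mathbb E\,\mathrm{Var}(f\mid Z_n)$. Given $x_J$, the clean frames of $U_n$ are constant. The future coordinates of $(U_n,Z_n)$ form independent Gaussian pairs with squared correlations at most $q$. Hence

$$\mathcal E\ge\mathbb E\,\mathrm{Var}(f\mid Z_n,x_J)\ge(1-q)\|f_1\|^2 .$$

Every frame of $Z_n$ has noise level at least $\sigma$, so $\mathrm{Gap}(x_J;Z_n)\ge\Gamma_*$. Therefore

$$\sqrt{\Gamma_*}\,\|f_0\|\le\|f_0-\mathbb E[f_0\mid Z_n]\|\le\sqrt{\mathcal E}+\|f_1\|\le2\sqrt{\mathcal E/(1-q)} .$$

Since $\|f\|^2=\|f_0\|^2+\|f_1\|^2$, the claim follows.

**Step 2: hyperbolic dynamics.** The clean frame $x_i$ may determine all of $\omega$. We show that its noisy version can be simulated from a random finite interval of symbols.

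Choose $C_0>0$ and $\theta\in(0,1)$ so that $\Xi$ varies by at most $d_r=C_0\theta^{r+1}$ on each cylinder over $[-r,r]$. For $r=-1$ the cylinder is the whole space. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$, and set

$$p_r(v\mid\omega)=\inf\big\{\varphi(v-x_i(\omega')):\omega'=\omega\text{ on }[i-r,i+r]\big\}.$$

These functions increase with $r$ and satisfy

$$\varphi(v-x_i)\ge p_r(v\mid\omega)\ge\varphi(v-x_i)\exp\Big(-\frac{d_r|v-x_i|}{\sigma^2}-\frac{d_r^2}{2\sigma^2}\Big).$$

By Jensen's inequality, $\int p_r\,dv\ge a_r:=\exp(-C_\sigma\theta^{r+1})$, where $C_\sigma=C_0\sqrt d/\sigma+C_0^2/(2\sigma^2)$.

Start from $t_{-2}=0$ and $a_{-2}=0$. Let $t_r$ be the convex combination of $t_{r-1}$ and $p_r$ that has mass exactly $a_r$. Then $t_{r-1}\le t_r\le p_r$, and $t_r$ depends on $\omega$ only through $\omega_{[i-r,i+r]}$. Since $a_r\to1$, the functions $t_r$ increase almost everywhere to $\varphi(\cdot-x_i)$.

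We can thus generate $V_i$ by choosing $R_i=r$ with probability $a_r-a_{r-1}$, independently of $\omega$, and then sampling from $(t_r-t_{r-1})/(a_r-a_{r-1})$. This is the setting of Lemma 1 with $\lambda_r=C_\sigma(1-\theta)\theta^r$. Lemma 3(a) bounds $\bar\varrho$, so $\Gamma_*\ge e^{-CC_\sigma}$. This proves (ii).

**Step 3: two interlaced sets of frames.** Now impose Assumption 1 and let $L=\lceil\varepsilon^{-1}\log(8/\varepsilon)\rceil$. Let $J_0$ and $J_1$ consist of the even and odd multiples of $L$ in $J$, respectively.

Given $x_{J_0}$, the frames $x_i$ with $i\in J_1$ are independent. Their laws are proportional to $F_u(x)F'_v(x)\kappa_i(dx)$, where $u=x_{i-L}$ and $v=x_{i+L}$. If one of these sites lies outside $J$, the corresponding factor is a fixed function.

We can write $F_u(x)=\int\psi_i(x',x)\alpha_u(dx')$, where $\alpha_u$ is the last marginal of the chain with weights $\prod_{j=i-L+1}^{i-1}\psi_j\kappa_j$ started at $u$. The proof of Lemma 2 applies to its $L-1$ kernels. Since $\psi_i$ has oscillation at most $1-\varepsilon$,

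$$|F_u-F_{u'}|\le(1-\varepsilon)^L\le\varepsilon/8 .$$

As $F_u\ge\varepsilon$, we get $F_u/F_{u'}\le9/8$, and likewise for $F'$. Any two conditional laws of $x_i$ are thus within a factor $(9/8)^4<2$ of each other. Each is therefore an equal mixture of one fixed law and a law depending on $(u,v)$.

Apply Lemma 1 with $\omega_k=x_{kL}$ for $kL\in J_0$, and $\omega_k$ constant otherwise. Take $\lambda_1=\log2$ and all other rates zero. Lemma 2 gives $\bar\varrho\le1/7$, so $\mathrm{Gap}(x_{J_0};x_{J_1})\ge2^{-6}$. The maximal correlation is then at most $1-2^{-7}$, which also holds if either set is empty. By (5), every $f(x_J)\in L^2$ satisfies

$$\mathbb E\,\mathrm{Var}(f\mid x_{J_0})+\mathbb E\,\mathrm{Var}(f\mid x_{J_1})\ge2^{-7}\,\mathrm{Var}f .$$

**Step 4: short blocks.** Given $x_{J_0}$, or given $x_{J_1}$, the other frames split into independent blocks of length at most $2L$. Let $X,X'$ be independent copies of one block, and put $X^{(i)}=(X'_{\le i},X_{>i})$.

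Exchanging the coordinates before $i$ between the copies changes their joint density by a factor of at most $\varepsilon^{-2}$. By (8), the law of $X'_i$ is at most $\varepsilon^{-4}$ times the law of $X_i$ given the other coordinates $X_{-i}$. Hence, for any function $f$ of the block,

$$\mathbb E\big(f(X^{(i-1)})-f(X^{(i)})\big)^2\le2\varepsilon^{-6}\,\mathbb E\,\mathrm{Var}(f\mid X_{-i}).$$

Telescoping from $X$ to $X'$ gives $\mathrm{Var}f\le4L^2\varepsilon^{-6}\max_i\mathbb E\,\mathrm{Var}(f\mid X_{-i})$.

Let $g=\min_{i\in J}G(\kappa_i)$. By (8) and the perturbation bound, for each $i$,

$$\mathbb E\,\mathrm{Var}(f\mid V_{\rm block})\ge\mathbb E\,\mathrm{Var}(f\mid X_{-i},V_i)\ge\varepsilon^2g\,\mathbb E\,\mathrm{Var}(f\mid X_{-i}).$$

Each block thus has gap at least $\varepsilon^8g/(4L^2)$ relative to its noisy version. Tensorization gives, for $a=0,1$ and every $f(x_J)\in L^2$,

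$$\mathbb E\,\mathrm{Var}(f\mid V)\ge\mathbb E\,\mathrm{Var}(f\mid V,x_{J_a})\ge\frac{\varepsilon^8g}{4L^2}\,\mathbb E\,\mathrm{Var}(f\mid x_{J_a}).$$

Averaging over $a$ and using Step 3 yields $\Gamma_*\ge2^{-10}\varepsilon^8g/L^2$. Since $L^2=O(\varepsilon^{-3})$, Step 1 gives the lower bound in (i).

For the upper bound, test functions of one clean frame and keep only that frame of $Z_n$. Then apply (8) and the perturbation bound to its marginal law. □

### A.5 Observation-window approximation

**Lemma 4 (Truncation error).** *Let $n>H$. Under Assumption 1, $\|\pi_n^H-\pi_n\|_{\rm TV}\le2(1-\varepsilon)^H$. Under Assumption 3, $\mathcal W_1(\pi_n^H,\pi_n)\le C\rho^H$ for constants $C$ and $\rho<1$.*

*Proof.* The first bound is Lemma 1 of Anonymous (2026). It also follows from our Lemma 2, because both posteriors have the same $H$ forward kernels from time $n-H$ to time $n$.

For the second, put $r=\lfloor H/2\rfloor$. A 1-Lipschitz function of $x_n$ is within $C_0\theta^{r+1}$ of a function of $\omega_{[n-r,n+r]}$ with oscillation at most $\mathrm{diam}(\mathsf X)$. Apply Lemma 3(b) with $i=n-H$ and $j=n-r$. □

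### A.6 Finite-pass filtering accuracy

Under Assumption 3, $b=\sup_ib_i$ is finite, and we set $M=\sup_{\mathsf X}|x|$.

**Lemma 5 (Cost of one roll-out).** *In either setting of Theorem 1, for $n>n_0$ and every window law $\lambda$,*

$$\chi(\lambda\mathcal B\|\bar\Pi_n)\le A_n\big(1+\chi(\lambda\|\Pi_{n-1})\big),\qquad A_n^2=2\exp\big(M^2/\sigma^2+b_n+b_{n-H-1}\big).$$

*Proof.* Write $Z_n=(Z',Z'')$, where $Z''$ is the last frame. Let $\mathcal B'$ be the roll-out without this frame. By the choice of noise levels, $\Pi_{n-1}\mathcal B'$ is the law of $Z'$ under $P_{n-1}$. The density of $\lambda\mathcal B'$ relative to this law has second moment at most $1+\chi(\lambda\|\Pi_{n-1})^2$.

Under $P_{n-1}$, given $Z'$, we have $|x_{n+W}|\le M$ with probability at least $1/2$. Let $\phi$ be the density of $\mathcal N(0,s_W^2I)$. The conditional density $p(\cdot\mid Z')$ of $Z''$ then dominates half of a mixture of translates $\phi(\cdot-x)$ with $|x|\le M$. Jensen's inequality gives

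$$\int\frac{\phi(z)^2}{p(z\mid Z')}\,dz\le2\sup_{|x|\le M}\int\frac{\phi(z)^2}{\phi(z-x)}\,dz\le2e^{M^2/\sigma^2}.$$

Finally, $dP_{n-1}/dP_n$ is proportional to $\ell_{n-H-1}(x_{n-H-1})/\ell_n(x_n)$ and has mean one. It is therefore at most $e^{b_n+b_{n-H-1}}$, and the same bound holds for the two laws of $Z_n$. Multiplying the three bounds gives

$$1+\chi(\lambda\mathcal B\|\bar\Pi_n)^2\le A_n^2\big(1+\chi(\lambda\|\Pi_{n-1})^2\big),$$

which implies the claim. □

In either setting, Theorem 3 supplies $\Gamma\in(0,1]$ with $\Gamma_n\ge\Gamma$ for all $n$ and $H$. Under Assumption 2, this uses $G(\kappa_i)\ge e^{-b}G(\nu_i)$. Put

$$\gamma=1-\Gamma/4,\qquad A=\sqrt2\,e^{b+M^2/(2\sigma^2)},$$

and define

$$\Theta(z)=\Big(\int e^{-\sum_i|z_i-u_i|^2/(2v_i)}\,\Pi_{n_0}(du)\Big)^{-1/2},\qquad
\tau_{n,K}=\int\min\big\{1,\,2^{-(n-n_0)}\gamma^K\Theta(z)\big\}\,\mu(dz). \tag{10}$$

Since $\Theta$ is finite, $\tau_{n,K}\to0$ by dominated convergence as $n\to\infty$ or $K\to\infty$. For bounded states and a fixed schedule, Jensen's inequality gives $\log\Theta(z)=O(H+|z|^2)$. The transient from a bounded initial window is therefore below $\delta$ after $O(H+\log(1/\delta))$ steps.

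**Theorem 4 (Time-uniform sampling error).** *In either setting of Theorem 1, for all $H,W,K\ge1$, all $n\ge n_0$ and every initial law,*

$$\big\|\mathrm{Law}(\widehat x_n^{[K]})-\pi_n^H\big\|_{\rm TV}\le4A\gamma^K+\frac{8\eta}{\Gamma}+2\tau_{n,K}.$$

*The same bound holds between the law of the whole denoised window and $\Pi_n$.*

*Proof.* We may assume $A\gamma^K\le1/2$ and $\eta\le\Gamma/4$, since otherwise the bound exceeds $2$. By convexity, it suffices to treat $\mu=\delta_z$.

**One pass.** Let $\lambda$ have density $f$ relative to $\bar\Pi_n$, and let $a(z,\cdot)$ be the density of $\widetilde{\mathcal D}_n(z,\cdot)$ relative to $\mathcal D_n(z,\cdot)$. The signed measure $\lambda\widetilde{\mathcal D}_n-\lambda\mathcal D_n$ has $\Pi_n$-density

$$\mathbb E\big[f(Z_n)\big(a(Z_n,U_n)-1\big)\mid U_n\big].$$

By (2), its $L^2$ norm is at most $\eta\|f\|\le\eta(1+\chi(\lambda\|\bar\Pi_n))$. Combining this with (4) and $\sqrt{1-\Gamma}+\eta\le\gamma$ gives

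$$\chi(\lambda\widetilde{\mathcal D}_n\|\Pi_n)\le\gamma\,\chi(\lambda\|\bar\Pi_n)+\eta. \tag{11}$$

**One assimilation step.** Let $\chi_n$ be the $\chi$-divergence from $\Pi_n$ of the output window at time $n$. Put $\bar\eta=4\eta/\Gamma\le1$. Re-noising maps $\Pi_n$ to $\bar\Pi_n$ and does not increase $\chi$. Lemma 5 and $K$ applications of (11) give

$$\chi_n\le A_n\gamma^K(1+\chi_{n-1})+\bar\eta\qquad(n>n_0).$$

**Initialization.** The density of $\mathcal D_{n_0}(z,\cdot)$ relative to $\Pi_{n_0}$ is at most $\Theta(z)^2$. After the first approximate pass, the divergence is therefore at most $\Theta(z)\sqrt{1+\eta^2}$. Since $\gamma\ge3/4$ and $\eta\le1/4$, the remaining passes give $\chi_{n_0}\le2\gamma^K\Theta(z)+\bar\eta$.

**Iteration.** Unrolling the recursion yields

$$\chi_n\le\bar\eta+2\sum_{j=1}^{n-n_0}\ \prod_{i=n-j+1}^{n}\big(A_i\gamma^K\big)+2\gamma^K\Theta(z)\prod_{i=n_0+1}^{n}\big(A_i\gamma^K\big). \tag{12}$$

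Each factor is at most $A\gamma^K\le1/2$, so

$$\chi_n\le\bar\eta+4A\gamma^K+2\cdot2^{-(n-n_0)}\gamma^K\Theta(z).$$

Total variation is at most $\min\{2,\chi_n\}$, which proves the window bound. The current-frame marginal of $\Pi_n$ is $\pi_n^H$, so marginalizing completes the proof. □

**Corollary 1 (Gaussian observations).** *Suppose Assumption 1 holds with $\mathsf X$ bounded. Let $y_i=\mathcal H_i(x_i)+\zeta_i$, where the maps $\mathcal H_i$ are uniformly bounded and the $\zeta_i$ are i.i.d. nondegenerate Gaussian vectors independent of the states. There are $C$ and $\gamma<1$, depending only on the model, $\sigma$ and $q$, such that*

$$\limsup_{n\to\infty}\ \mathbb E_y\big\|\mathrm{Law}(\widehat x_n^{[K]})-\pi_n\big\|_{\rm TV}\le2(1-\varepsilon)^H+C(\gamma^K+\eta).$$

*Proof.* By (6) and Theorem 3(i), one value of $\Gamma$ works for all records. As before, we may assume $\eta\le\Gamma/4$. Lemma 5 and (12) only require each $b_i$ to be finite, and here $b_i\le C_1(1+|\zeta_i|)$ for a constant $C_1$.

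Use Cauchy–Schwarz to separate the terms $b_i$ from the terms $b_{i-H-1}$. Any product of $j$ consecutive $A_i$ then has expectation at most $\bar A^j$, where

$$\bar A=\sqrt2\,e^{M^2/(2\sigma^2)}\,\mathbb Ee^{C_1(1+|\zeta_1|)}<\infty .$$

We may assume $\bar A\gamma^K\le1/2$. The first two terms of (12) then have total expectation at most $\bar\eta+4\bar A\gamma^K$. The last product has summable expectations, so it tends to zero almost surely. Since total variation is bounded, its contribution vanishes by dominated convergence. Adding the bound of Lemma 4 finishes the proof. □
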